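# The efficiency of de-biased estimation for varying coefficient models

Claude

*Autonomous unpublished manuscript*

**Abstract**

The de-biased Lasso is efficient in sufficiently sparse linear models. We ask whether the variance of the de-biased group Lasso likewise gives the efficiency bound for a coefficient function in a varying coefficient model. In general it does not. We assume normal errors with known variance, and coefficient functions of known integer Sobolev order $\alpha\ge2$ with a known bound on the sum of their norms. The design is unknown and sub-Gaussian, with conditional second moments that are uniformly positive definite and continuous in the index variable. Neither the coefficients nor the precision matrix need be sparse. We find the exact asymptotic minimax constant for one coefficient function under $L_2$ loss. A single estimator can attain it, uniformly over designs and individual Sobolev radii, if and only if $\log p=o(n^{1/(2\alpha+1)})$. Our estimator is then also the center of an honest confidence ball of asymptotically minimax radius. We characterize when the constant equals the Pinsker constant for the de-biased variance. Over the whole class it lies strictly between that constant and the one for known nuisance functions, unless the covariate of interest is conditionally orthogonal to all the others.

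**Keywords**: high-dimensional data; varying coefficient models; bias correction; Pinsker constant; confidence balls.

## 1 Introduction

Let $(Y_i,X_i,Z_i)$, $i=1,\dots,n$, be i.i.d. observations from the varying coefficient model

$$Y_i=\sum_{k=1}^p g_k(Z_i)X_{i,k}+\epsilon_i. \tag{1}$$

Here $X_i\in\mathbb R^p$, the index variable $Z_i$ has density $f_Z$ on $[0,1]$, and $\epsilon_i\sim \mathrm N(0,1)$ is independent of $(X_i,Z_i)$. Any known error variance reduces to this case by scaling. An intercept is allowed but not required. We are interested in one function $g_j$, and we put

$$M(z):=f_Z(z)\,\mathrm E(XX^\top\mid Z=z),\qquad \Omega(z):=M(z)^{-1}.$$

The de-biased Lasso of [12], [19] and [21] was extended to (1) by Honda [10]. With a spline basis of dimension $L$, his estimator of the spline coefficients of $g_j$ is approximately normal with covariance $\Theta_{j,j}/n$, where $\Theta$ is the precision matrix of the spline design. The block $\Theta_{j,j}$ is the spline version of the variance function $\Omega_{jj}(z)$. His theorem needs polynomial growth of $p$, sparse nodewise regressions, and $s_0^2L^4(\log n)^2=o(n)$ for the number $s_0$ of active covariates. Other inference procedures for sparse varying coefficient models are given in [4] and [5]. Minimax rates for the whole coefficient vector are given in [13].

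For linear models, [19] also proved that the de-biased variance is the efficiency bound under sparsity conditions, while [18] showed that it can be improved when the precision matrix is not sparse. It is natural to ask whether $\Theta_{j,j}$ is the price that must be paid for inference on $g_j$ without variable selection. We have not found this question in the literature.

There is a reason for doubt even when $p=2$. The variance $\Omega_{jj}$ arises from perturbing $g_j$ by a function $h$ and every other $g_k$ by $h\Omega_{kj}/\Omega_{jj}$. In a parametric model such a perturbation is small. Here the least favorable $h$ oscillates, and its Sobolev norm does not tend to zero. The other coefficient functions may be too smooth to follow it.

Assumption G of [10] measures the smoothness of each $g_k$ by a number $d_k$ and bounds $\sum_kd_k$. We use its Sobolev form. For a fixed integer $\alpha\ge2$ (in [10], $\alpha=3$) and fixed $D>0$, let

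$$\|h\|_S^2:=\|h\|_2^2+\|h^{(\alpha)}\|_2^2,\qquad \mathcal G(d):=\{g:\|g_k\|_S\le d_k\text{ for all }k\},$$

$$\mathcal D:=\Big\{d\in[0,\infty)^p:\sum_kd_k\le D\Big\},\qquad N:=n^{1/(2\alpha+1)},\qquad r_n:=N/n=N^{-2\alpha}.$$

Under Assumption M below and $\log p=o(N)$, we prove that the minimax squared $L_2$ risk for $g_j$ over $\mathcal G(d)$ is $\{K(M,d)+o(1)\}r_n$, where

$$K(M,d):=\sup\Big\{\Psi(v):\iint(\pi t)^{2\alpha}v_k^2\le d_k^2\text{ for all }k\Big\},\qquad \Psi(v):=\iint\frac{v_j^2}{1+v^\top M(z)v}. \tag{2}$$

The functions $v=v(z,t)$ take values in $\mathbb R^p$, and the integrals are over $[0,1]\times(0,\infty)$. One estimator, which knows neither $M$ nor $d$, attains this constant and comes with a confidence ball of the same size. The condition on $p$ is necessary for such an estimator to exist. We also determine exactly when full bias correction gives the constant (2).

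The closest earlier results concern additive models. There one component can be estimated with Pinsker's constant [17] as if the others were known. This was proved in [11] for fixed dimension and in [8] for high dimension. The latter needs $s_0=O(n^{\gamma})$ with $\gamma<1/2$, and approximately sparse projections. In model (1) the known-nuisance constant is in general unattainable, and our results need no sparsity of either kind. A multivariate Pinsker theorem is given in [16] for a sequence model of fixed dimension with known noise covariance, over an ellipsoid matched to the loss.

Several of our tools have predecessors. Localized Gaussian priors are used in [7]. Choosing de-biasing weights by convex optimization follows [12] and [9]. Our last step is an $\ell_1$-constrained relative of the blockwise shrinkage in [6] and [16]. Confidence balls based on unbiased risk estimation are due to [14] and [2]. The construction in Proposition 5 is a variant of that in [3].

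Section 2 defines the estimator, and Section 3 states the results. Two examples are worked out in Section 4. The proofs are in Section 5, apart from three technical lemmas proved in the Supplement.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_1$ for the $\ell_1$ norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{\max}$ for the largest absolute entry. The $e_k$ are the coordinate vectors, and $\preceq$ is the positive semidefinite order. The dimension $p=p_n$ may depend on $n$.

## 2 The partially de-biased estimator

We keep the de-biased estimates only at low frequencies. At the frequencies that determine the risk, we use them as validation data for choosing a combination of marginal scores.

The following assumption holds throughout. The constant $\kappa\ge2$ and the nondecreasing function $\omega$, which is positive on $(0,1]$ with $\omega(0+)=0$, are fixed and known.

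**Assumption M** For all $z,z'\in[0,1]$:

**(1)** $\kappa^{-1}\le f_Z(z)\le\kappa$, $\lambda_{\min}(M(z))\ge\kappa^{-1}$, and $\max_kM_{kk}(z)\le\kappa$.

**(2)** Given $Z=z$, $\|a^\top X\|_{\psi_2}\le\kappa\{a^\top M(z)a\}^{1/2}$ for every $a\in\mathbb R^p$.

**(3)** $\max_k\|M(z)^{-1/2}\{M(z')-M(z)\}e_k\|\le\omega(|z-z'|)$.

Let $\mathcal P$ be the set of such design distributions. The first two conditions follow from Assumption VC of [10] and the pointwise version of its Assumption S1. The third is additional. It holds, for example, when $X$ is independent of $Z$ and $f_Z$ is a fixed continuous density.

• **Cells and blocks**: Let $\phi_l$ and $\nu_l$, $l\ge1$, be the $L_2$-orthonormal eigenfunctions and nondecreasing eigenvalues of the form $\|h^{(\alpha)}\|_2^2$ on $H^\alpha[0,1]$. We have $\nu_l/(\pi l)^{2\alpha}\to1$ by Lemma 1.

The tuning parameters are $\tau\in(0,1/2)$, $R\ge1$ and an integer $m$. Put $\omega_m:=\omega(1/m)$. Divide $[0,1]$ into $m$ equal cells. For the cell $I$ with left end $z_I$, let $\phi_{I,l}(z):=\sqrt m\,\phi_l(m(z-z_I))1_I(z)$ and $\theta_{I,l,k}:=\int g_k\phi_{I,l}$. Then

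$$\sum_I\sum_l(1+m^{2\alpha}\nu_l)\theta_{I,l,k}^2=\|g_k\|_S^2. \tag{3}$$

Let $t_a:=\tau(1+\tau)^a$ for $a=0,\dots,J$, where $J$ is the first index with $t_J\ge1/\tau$. Put $L_0:=\lfloor\tau N/m\rfloor$ and $L:=\lfloor t_JN/m\rfloor$. In each cell, split $\{L_0+1,\dots,L\}$ into the $J$ blocks

$$B=\{l:t_a<ml/N\le t_{a+1}\}.$$

A block always carries its cell $I$. We write $t_B:=t_a$ and $Q_B:=I\times(t_a,t_{a+1}]$, so that $|B|=N|Q_B|+O(1)$.

The next three steps are carried out in each cell, using only the observations with $Z_i\in I$. Averages are still divided by $n$.

• **Pilot estimator**: Let $\boldsymbol W$ have columns $(l^{-1/2}X_{i,k}\phi_{I,l}(Z_i))_i$ for $k\le p$ and $l\le n$. Let $\boldsymbol W_0$ consist of those with $l\le L_0$. With $D':=D\{\sum_ll/(1+\nu_l)\}^{1/2}<\infty$, define

$$\widetilde c\in\operatorname*{argmin}_{\|c\|_1\le D'}\|Y-\boldsymbol W_0c\|^2,\qquad\widetilde Y:=Y-\boldsymbol W_0\widetilde c.$$

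We pad $\widetilde c$ with zeros when necessary.

• **De-biased coefficients and scores**: Suppose that the columns of a matrix $H$ are indexed like those of $\boldsymbol W$, and let $\widehat\Sigma:=\boldsymbol W^\top\boldsymbol W/n$. The imbalance of $H$ is

$$\operatorname{im}(H):=\min\{\|\Xi\|_{\max}:\Xi=\Xi^\top,\ H^\top H\preceq r_n(\widehat\Sigma\log n+\Xi)\}.$$

Consequently, for every $c$,

$$\|Hc\|^2\le r_n\{n^{-1}\|\boldsymbol Wc\|^2\log n+\operatorname{im}(H)\|c\|_1^2\}. \tag{4}$$

For columns indexed like those of $\boldsymbol W_0$, use $\boldsymbol W_0$ in place of $\boldsymbol W$. Deleting rows, or restricting to these columns, does not increase the imbalance.

Let $\Phi:=(\phi_{I,1},\dots,\phi_{I,L})^\top$. For $a:I\to\mathbb R^p$, let $A[a]$ have columns $n^{-1}\Phi(Z_i)a(Z_i)^\top X_i$. Superscripts $-$ and $+$ select the rows $l\le L_0$ and $l>L_0$, and a subscript $B$ selects the rows in $B$. Define $Fc:=(l^{-1/2}c_{j,l})_{l\le L}$ and

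$$A_0\in\operatorname{argmin}\{\operatorname{im}(A\boldsymbol W-F):\sqrt n\|A\|\le2\sqrt\kappa\}, \tag{5}$$

$$A_k\in\operatorname{argmin}\{\operatorname{im}(A^+\boldsymbol W_0):\sqrt n\|A-A[e_k]\|\le2\omega_m\},\quad k=1,\dots,p. \tag{6}$$

By the Schur complement, these are semidefinite programs of size polynomial in $(n,p)$. They do not involve $Y$. Set

$$\widehat b:=F\widetilde c+A_0\widetilde Y,\qquad s_k:=A_k^+\widetilde Y.$$

Thus $s_k$ is a small modification of the marginal score of the $k$th covariate. The modification keeps the pilot error out of the higher frequencies.

• **Regression across frequencies**: Let $S_B$ be the $|B|\times p$ matrix with columns $s_{k,B}$. Choose $\widehat u_B$ to minimize

$$\widehat{\mathcal L}_B(u):=\|\widehat b_B-S_Bu\|^2+2\sum_{k=1}^pu_k\operatorname{tr}(A_{0,B}A_{k,B}^\top)-\|A_{0,B}\|_F^2$$

over $\|u\|_1\le R$. This is a constrained Lasso whose observations are the frequencies in $B$.

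• **Estimator and radius**: Estimate $\theta_{I,l,j}$ by $\widehat b_l$ for $l\le L_0$, by $(S_B\widehat u_B)_l$ for $l\in B$, and by zero for $l>L$. Let $\widehat g_j$ be the projection of the resulting function onto $\{h:\|h\|_2\le D\}$. The squared radius of the confidence ball is

$$\widehat\rho^{\,2}:=\Big\{\sum_I\|A_0^-\|_F^2+\sum_B\widehat{\mathcal L}_B(\widehat u_B)+(D^2+1)\tau r_n\Big\}_+.$$

## 3 Theoretical results

Proposition 1 describes the constant (2), and Proposition 2 gives the lower bound. Propositions 3 and 4 concern the estimator, and Proposition 5 the condition on $p$. Theorem 1 collects the statistical conclusions.

Constants $C$ depend only on $(\alpha,D,\kappa)$, and constants $C_\tau$ also on $\tau$. The terms $O(\cdot)$ and $o(\cdot)$ may further depend on $\omega$, the fixed tuning parameters and the sequence $p_n$. They are uniform in $P\in\mathcal P$, $d\in\mathcal D$ and $g\in\mathcal G(d)$. We write w.h.p. for probability $1-O(n^{-2})$. The statement "$U=o(a_n)$ w.h.p." means that $\|U\|\le\eta a_n$ w.h.p. for each fixed $\eta>0$.

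• **Results on $K(M,d)$**: The Pinsker constant for radius $x$ and variance function $s(z)$ is

$$\Pi(x,s):=\{(2\alpha+1)x^2\}^{1/(2\alpha+1)}\Big\{\frac{\alpha}{\pi(\alpha+1)}\int_0^1s\Big\}^{2\alpha/(2\alpha+1)}.$$

Let $K_{\rm or}(x):=\Pi(x,1/M_{jj})$, which corresponds to known nuisance functions. Let $K_{\rm db}(x):=\Pi(x,\Omega_{jj})$, which corresponds to full bias correction (see Remark 1). Define $\gamma_k\ge0$ by

$$\gamma_k^2:=\int_0^1\frac{\Omega_{jk}^2}{\Omega_{jj}}\Big/\int_0^1\Omega_{jj}.$$

For constant $M$, $\gamma_k$ is the absolute coefficient of $X_k$ in the regression of $X_j$ on the other covariates.

**Proposition 1** *Suppose that Assumption M holds. In (a) and (b), $d$ is any nonnegative vector.*

*(a) $K_{\rm or}(d_j)\le K(M,d)\le K_{\rm db}(d_j)$.*

*(b) For $d_j>0$, $K(M,d)=K_{\rm db}(d_j)$ if and only if $d_k\ge\gamma_kd_j$ for every $k\ne j$.*

*(c) Let $K^*:=\sup_{d\in\mathcal D}K(M,d)$. If $M_{jk}\equiv0$ for all $k\ne j$, then $K_{\rm or}(D)=K^*=K_{\rm db}(D)$. Otherwise*

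$$K_{\rm or}(D)<K^*<K_{\rm db}(D).$$

*(d) For $d\in\mathcal D$ and $\mu:=\max_{k\ne j}\|M_{jk}\|_\infty$, we have $K(M,d)\le K_{\rm or}(d_j)+C\mu^{1/(2\alpha+1)}$.*

• **Lower bound**: This needs no condition on $p$.

**Proposition 2** *For every $\delta>0$,*

$$\inf_{P\in\mathcal P,\,d\in\mathcal D}\ \inf_{\widetilde g}\ \sup_{g\in\mathcal G(d)}\Pr\big[\|\widetilde g-g_j\|_2^2>\{K(M,d)-\delta\}r_n\big]\to1,$$

*where the estimator $\widetilde g$ may depend on $P$ and $d$.*

• **Results on $\widehat g_j$**: Let $g^+$ be the part of $g$ with $l>L_0$. In a given cell, put $y^+:=(X_i^\top g^+(Z_i))_i$ and $\vartheta:=(\theta_{I,l,j})_{l\le L}$.

**Proposition 3** *Suppose that Assumption M holds and $\log p=o(N)$. Fix $(\tau,R,m)$. Then w.h.p., simultaneously over $k$, cells and blocks,*

$$\widehat b=\vartheta+A_0\epsilon+o(\sqrt{r_n}),\qquad s_k=A_k^+(y^++\epsilon)+o(\sqrt{r_n}), \tag{7}$$

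$$\sup_{\|u\|_1\le R}\big|\widehat{\mathcal L}_B(u)-\|S_Bu-\vartheta_B\|^2\big|=o(r_n). \tag{8}$$

**Proposition 4** *If, in addition, $R^2\omega_m\le1$, then w.h.p.*

$$\|\widehat g_j-g_j\|_2^2\le\widehat\rho^{\,2}\le\{K(M,d)+C\tau+C_\tau(R^{-1}+R^2\omega_m)+o(1)\}r_n.$$

**Proposition 5** *Suppose that $\log p\ge c_0N$ along a subsequence, for some $c_0>0$. There is $c_1>0$ with the following property. For any estimators $\widetilde g$, there are $P\in\mathcal P$, $d\in\mathcal D$ and $g\in\mathcal G(d)$, depending on $n$, such that along the subsequence*

$$K(M,d)\to0\quad\text{and}\quad\Pr(\|\widetilde g-g_j\|_2^2\ge c_1r_n)\ge1/2-o(1).$$

**Theorem 1** *Consider model (1) under Assumption M, with $\alpha\ge2$ and $D$ known.*

*(a) Uniformly in $P\in\mathcal P$ and $d\in\mathcal D$, the minimax squared $L_2$ risk for $g_j$ over $\mathcal G(d)$ is at least $\{K(M,d)-o(1)\}r_n$. For fixed $\delta>0$, any $L_2$ ball with coverage $1-\eta$ on $\mathcal G(d)$ has, at some $g\in\mathcal G(d)$, squared radius above $\{K(M,d)-\delta\}r_n$ with probability at least $1-\eta-o(1)$.*

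*(b) Suppose that $\log p=o(N)$. There are tuning sequences and $\delta_n\to0$, depending only on $(\alpha,D,\kappa,\omega)$ and the sequence $p_n$, such that for all large $n$ and all $P\in\mathcal P$, $d\in\mathcal D$ and $g\in\mathcal G(d)$,*

$$\Pr\big[\|\widehat g_j-g_j\|_2^2\le\widehat\rho^{\,2}\le\{K(M,d)+\delta_n\}r_n\big]\ge1-n^{-1},$$

$$\mathrm E\|\widehat g_j-g_j\|_2^2\le\{K(M,d)+\delta_n\}r_n. \tag{9}$$

*In particular, the minimax risk over $\{g:\sum_k\|g_k\|_S\le D\}$ is $\{K^*+o(1)\}r_n$.*

*(c) If $\log p/N\not\to0$, no estimator satisfies (9) for all such $(P,d,g)$ with $\delta_n\to0$.*

**Remark 1** Suppose that $M$ is constant and the spline basis in [10] is orthonormal. Then $\Theta_{j,j}$ is $\Omega_{jj}$ times the identity. The normal approximation in [10], centered at the $L_2$ projection of $g_j$, is therefore a projection of the white noise model with variance $\Omega_{jj}/n$. By Pinsker's theorem [17], no function of that normal vector has a minimax constant below $K_{\rm db}(d_j)$, whatever the spline dimension. Resmoothing cannot recover the loss identified in Proposition 1.

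**Remark 2** We may take $d_k=\|g_k\|_S$ in Theorem 1(b). Let $\mathcal S$ consist of $j$ and the active indices. Applying Proposition 1(a) to these coordinates gives

$$K(M,d)\le\Pi\big(d_j,(M_{\mathcal S\mathcal S}^{-1})_{jj}\big). \tag{10}$$

Thus the ball is honest over the whole high-dimensional class, while its size is bounded in terms of the least squares variance of the true submodel. No minimum signal strength is needed.

**Remark 3** Our results concern $L_2$ loss and do not give the pointwise normality obtained in [10]. The tuning sequences come from a diagonal argument. We make no claim about finite-sample performance.

## 4 Examples

• **The simulation design of [10]**: There $Z$ is uniform and independent of $X$, and the nonconstant covariates form a Gaussian AR(1) process with correlation $1/2$. In Models 1 and 2, $\mathcal S=\{2,4,6,8\}$. For $j=4$ or $6$,

$$\Omega_{jj}=\frac{1+1/4}{1-1/4}=\frac53,\qquad(M_{\mathcal S\mathcal S}^{-1})_{jj}=\frac{1+1/16}{1-1/16}=\frac{17}{15}.$$

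With $\alpha=3$, (10) gives $K(M,d)/K_{\rm db}(d_j)\le(17/25)^{6/7}<0.72$.

• **An arbitrarily large loss**: Let $Z$ be uniform and independent of the i.i.d. standard normal variables $\xi$ and $X_k$, $k\ne j$. For fixed $\rho\in(0,1)$, set

$$X_j=\frac{\rho}{\sqrt{p-1}}\sum_{k\ne j}X_k+\sqrt{1-\rho^2}\,\xi.$$

Then $\lambda_{\min}(M)=1-\rho$, $M_{jj}=1$, $\Omega_{jj}=(1-\rho^2)^{-1}$ and $\mu=\rho/\sqrt{p-1}$. For fixed $d_j>0$ and $p\to\infty$, Proposition 1(d) yields

$$K_{\rm db}(d_j)/K(M,d)\to(1-\rho^2)^{-2\alpha/(2\alpha+1)}.$$

This limit is unbounded in $\rho$. The de-biased constant depends on the multiple correlation of $X_j$ with the other covariates. In contrast, $K(M,d)$ approaches the known-nuisance constant once the pairwise correlations are small.

## 5 Proofs of theoretical results

We begin with three lemmas. Let $\psi_l$ and $\nu_l^0$ be defined like $\phi_l$ and $\nu_l$, but on $H_0^\alpha[0,1]$, and let $\psi_{I,l}$ be the rescaled functions.

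**Lemma 1** *Both $\nu_l/(\pi l)^{2\alpha}$ and $\nu_l^0/(\pi l)^{2\alpha}$ tend to $1$. Moreover, $\sup_z\sum_{l'\le l}\{\phi_{l'}^2(z)+\psi_{l'}^2(z)\}\le Cl$.*

For a positive definite $M$ and a positive semidefinite $V$, put

$$\mathcal R(u;M,V):=(Mu-e_j)^\top V(Mu-e_j)+u^\top Mu,\qquad\mathcal R^*(M,V):=\min_u\mathcal R(u;M,V).$$

**Lemma 2** *Suppose that $\lambda_{\min}(M)\ge\kappa^{-1}$.*

*(a) $\mathcal R^*(M,V)$ is concave in $V$ and at most $\kappa$. Also $\mathcal R^*(M,vv^\top)=v_j^2/(1+v^\top Mv)$.*

*(b) For every $V$ there is $v$ with $v_k^2\le V_{kk}$ for all $k$ and $\mathcal R^*(M,vv^\top)=\mathcal R^*(M,V)$.*

*(c) For every $V$ there is $u$ with $\|u\|_1\le R$ and*

$$\mathcal R(u;M,V)^{1/2}\le\mathcal R^*(M,V)^{1/2}+\frac{\kappa}{4R}\sum_kV_{kk}^{1/2}.$$

**Lemma 3** *Assume the conditions of Proposition 3, and fix a cell. Take $O(p)$ nonrandom functions $a$ with $\sup_{z\in I}a^\top Ma=O(1)$. Then w.h.p., simultaneously over these functions and over $k$:*

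*(a) $\|\widehat\Sigma-\mathrm E\widehat\Sigma\|_{\max}=o(1)$ and $n\|A[a]\|^2\le\sup_{z\in I}a^\top Ma+o(1)$.*

*(b) $\operatorname{im}\{A[a]\boldsymbol W-\mathrm E(A[a]\boldsymbol W)\}=o(1)$.*

*(c) $n^{-1}\|y^+\|^2=h_I^2+o(r_n)$, where $h_I^2:=\int_I(g^+)^\top Mg^+$, and*

$$A[e_k]y^+=\int_I\Phi\,e_k^\top Mg^++o(\sqrt{r_n}).$$

We also use a few elementary bounds. Let $M_I$ be the average of $M$ over $I$. By Assumption M, for $z\in I$,

$$\|M(z)^{-1/2}\{M_I-M(z)\}e_k\|\le\omega_m,\qquad\|M_I-M(z)\|_{\max}\le\sqrt\kappa\,\omega_m. \tag{11}$$

The integrand of $\Psi$ is at most $\min(\kappa,v_j^2)$. Hence, for positive semidefinite $M'$,

$$\Big|\frac{v_j^2}{1+v^\top Mv}-\frac{v_j^2}{1+v^\top M'v}\Big|\le\kappa\|M-M'\|_{\max}\|v\|_1^2. \tag{12}$$

If $v$ is feasible in (2) and $d\in\mathcal D$, Minkowski's inequality gives

$$\iint_{t>\tau}\|v\|_1^2\le D^2(\pi\tau)^{-2\alpha}. \tag{13}$$

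For $\lambda\ge1$, we have $\Psi(v)\le\lambda^2\Psi(v/\lambda)$, so

$$K(M,\lambda d)\le\lambda^2K(M,d). \tag{14}$$

Finally, (3) and the Cauchy–Schwarz inequality give

$$\sum_Ih_I^2\le\kappa\Big(\sum_k\|g_k^+\|_2\Big)^2\le C_\tau r_n,\qquad\sum_k\sum_{l>l_0}\sqrt l\,|\theta_{I,l,k}|\le Cl_0^{1-\alpha} \tag{15}$$

for large $n$ and $l_0\ge1$. For $l_0=0$, the last double sum is at most $D'$.

**Proof of Proposition 1)** First consider maximizing $\iint y/(1+y/s)$ over $y\ge0$ subject to $\iint(\pi t)^{2\alpha}y\le x^2$. The strictly concave function

$$\ell(y):=\frac{y}{1+y/s}-(t/t_*)^{2\alpha}y$$

has the unique maximizer $y^*=s(z)\{(t_*/t)^\alpha-1\}_+$. The constraint holds with equality for $y^*$ when

$$\frac{\alpha\pi^{2\alpha}t_*^{2\alpha+1}}{(\alpha+1)(2\alpha+1)}\int s=x^2.$$

For this $t_*$, $y^*$ is optimal, and its value is $\alpha t_*(\alpha+1)^{-1}\int s=\Pi(x,s)$.

(a) Restricting $v$ to multiples of $e_j$ gives the lower bound. Put $w:=\Omega e_j/\Omega_{jj}$. The upper bound follows from

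$$v^\top Mv=v_j^2/\Omega_{jj}+q(v),\qquad q(v):=(v-v_jw)^\top M(v-v_jw)\ge0.$$

(b) Take $s=\Omega_{jj}$ and $x=d_j$. The function $v^*=\sqrt{y^*}\,w$ satisfies $\Psi(v^*)=K_{\rm db}(d_j)$ and $\iint(\pi t)^{2\alpha}(v_k^*)^2=\gamma_k^2d_j^2$. This proves sufficiency.

Conversely, for feasible $v$ and $y=v_j^2$,

$$K_{\rm db}(d_j)-\Psi(v)\ge\iint\{\ell(y^*)-\ell(y)\}+\iint\Big\{\frac y{1+y/s}-\frac y{1+y/s+q(v)}\Big\}.$$

Both integrands are nonnegative. If the left side tends to zero along a sequence, both integrands tend to zero almost everywhere along a subsequence. Then $y\to y^*$ and $q(v)\to0$ almost everywhere on $\{t<t_*\}$, and hence $v_k^2\to y^*w_k^2$ there. Fatou's lemma gives $d_k^2\ge\gamma_k^2d_j^2$.

(c) In the orthogonal case $\Omega_{jj}=1/M_{jj}$, so (a) applies. Otherwise some $\gamma_k$ with $k\ne j$ is positive. Put $\eta:=D\min(\gamma_k,1)/2$. If $d\in\mathcal D$ has $d_k\ge\eta$, then $K(M,d)\le K_{\rm db}(D-\eta)$. If $d_k<\eta$, then $K(M,d)\le K(M,d')$, where $d'_k=\eta$ and all other entries of $d'$ equal $D$. By (b), $K(M,d')<K_{\rm db}(D)$. Thus $K^*<K_{\rm db}(D)$.

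Next choose $k\ne j$ with $M_{jk}\not\equiv0$. Let $y^*$ correspond to $s=1/M_{jj}$ and $x=D$, and for small $\eta$ put

$$v:=\sqrt{y^*}\,\{e_j-1(t<\eta)(M_{jk}/M_{kk})e_k\}.$$

This is feasible for radii with sum $D+O(\eta^{(\alpha+1)/2})$. As $t\to0$, the second term increases the integrand of $\Psi$ by an amount tending to

$$(M_{jj}-M_{jk}^2/M_{kk})^{-1}-M_{jj}^{-1}.$$

This has a positive integral over $z$, so $\Psi(v)\ge K_{\rm or}(D)+c\eta$ for some $c>0$ and all small $\eta$. Since $(\alpha+1)/2>1$, (14) gives $K^*>K_{\rm or}(D)$.

(d) Obtain $M'$ by setting the off-diagonal entries in row and column $j$ to zero. Then $v^\top M'v\ge M_{jj}v_j^2$. By (12) and (13), for every $\tau>0$,

$$K(M,d)\le K_{\rm or}(d_j)+\kappa\tau+\kappa\mu D^2(\pi\tau)^{-2\alpha}.$$

Take $\tau=\mu^{1/(2\alpha+1)}$, or let $\tau\to0$ if $\mu=0$. ∎

**Proof of Proposition 2)** Write $K:=K(M,d)$, which is at most $C$ by Proposition 1(a). Fix $\tau$, and choose $m$ with $\kappa^{3/2}\omega_mD^2(\pi\tau)^{-2\alpha}\le\tau$.

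Take a feasible $v$ with $\Psi(v)\ge K-\tau$. The regions $t\le\tau$ and $t>t_J$ contribute at most $C\tau$. By (11)–(13), replacing $M$ by $M_I$ on the remaining region costs at most $\tau$. Let $V_B$ be the average of $vv^\top$ over $Q_B$. By concavity and Lemma 2(b), there are vectors $v_B$ with

$$\sum_B|Q_B|\frac{v_{B,j}^2}{1+v_B^\top M_Iv_B}\ge K-C\tau,\qquad\sum_B|Q_B|(\pi t_B)^{2\alpha}v_{B,k}^2\le d_k^2. \tag{16}$$

As in (13), $\sum_B|Q_B|\|v_B\|_1^2\le D^2(\pi\tau)^{-2\alpha}$. In particular, $\|v_B\|_1=O(1)$.

Put $\bar v_B:=(1+\tau)^{-\alpha-1}v_B$. With independent standard normal $\xi_{I,l}$, use the prior

$$g=n^{-1/2}\sum_B\sum_{l\in B}\xi_{I,l}\,\bar v_B\,\psi_{I,l}.$$

Its coordinates belong to $H^\alpha[0,1]$. With probability tending to one, $\sum_{l\in B}\xi_{I,l}^2\le(1+\tau)|B|$ for each of the finitely many blocks. On this event, Lemma 1 and (16) give $\|g_k\|_S^2\le\{1+o(1)\}(1+\tau)^{-1}d_k^2$ for all $k$ at once. Thus $\mathcal G(d)$ has prior probability tending to one, whatever $p$ is.

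The posterior of $\xi$ is normal with covariance $(\mathrm{Id}+\widehat{\mathcal I})^{-1}$, where $\widehat{\mathcal I}$ is positive semidefinite with diagonal entries

$$n^{-1}\sum_i\psi_{I,l}^2(Z_i)(\bar v_B^\top X_i)^2.$$

Each has variance $O(N/n)$ and mean at most $\bar v_B^\top M_I\bar v_B+\sqrt\kappa\,\omega_m\|\bar v_B\|_1^2$.

Let $\Gamma$ be the posterior covariance of the coefficients of $g_j$. A positive definite matrix $G$ satisfies $(G^{-1})_{ll}\ge1/G_{ll}$. Arguing as in (12) and using (16), we get

$$\frac{\operatorname{tr}\Gamma}{r_n}\ge\sum_B|Q_B|\Big\{\frac{\bar v_{B,j}^2}{1+\bar v_B^\top M_I\bar v_B}-\kappa^{3/2}\omega_m\|\bar v_B\|_1^2\Big\}-o_p(1)\ge K-C\tau-o_p(1).$$

Also $\|\Gamma\|=O(1/n)$ and $\operatorname{rank}\Gamma=O(N)$. The squared norm of an $\mathrm N(0,\Gamma)$ vector therefore has variance $O(N/n^2)=o(r_n^2)$.

By Anderson's inequality, among balls of a given radius the one centered at the posterior mean has the largest posterior probability. Choose $\tau$ with $C\tau<\delta/2$. Chebyshev's inequality shows that the joint probability of $\|\widetilde g-g_j\|_2^2\le(K-\delta)r_n$ tends to zero, uniformly in $\widetilde g$, $P$ and $d$. Removing the event $g\notin\mathcal G(d)$ proves the claim. ∎

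**Proof of Proposition 3)** We first exhibit good feasible points of (5) and (6). Let

$$a_0(z):=\Omega(z)e_j,\qquad a_k(z):=\Omega(z)M_Ie_k.$$

We have $a_0^\top Ma_0\le\kappa$, and $(a_k-e_k)^\top M(a_k-e_k)\le\omega_m^2$ by (11). By Lemma 3(a), $A[a_0]$ and $A[a_k]$ are feasible w.h.p. Orthonormality gives

$$\mathrm E(A[a_0]\boldsymbol W)=F,\qquad\mathrm E(A[a_k]^+\boldsymbol W_0)=0.$$

Lemma 3 therefore implies that, w.h.p.,

$$\operatorname{im}(A_0\boldsymbol W-F)=o(1),\quad\max_{k\ge1}\operatorname{im}(A_k^+\boldsymbol W_0)=o(1),\quad\max_{k\ge0}\|A_k\|=O(n^{-1/2}). \tag{17}$$

Put $c^*_{k,l}:=\sqrt l\,\theta_{I,l,k}$ for $l\le n$, and let $c^0$ be its part with $l\le L_0$. Both have $\ell_1$ norm at most $D'$. With $\Delta:=c^0-\widetilde c$, we have $\widetilde Y=\boldsymbol W_0\Delta+y^++\epsilon$. The basic inequality for the pilot gives

$$n^{-1}\|\boldsymbol W_0\Delta\|^2\le4n^{-1}\|y^+\|^2+8D'\|n^{-1}\boldsymbol W_0^\top\epsilon\|_{\max}=O(\sqrt{r_n})$$

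w.h.p. Here we used Lemma 3, (15), and the Gaussian maximal bound $O(\sqrt{\log(pn)/n})$. Now (4) and (17) give $A_k^+\boldsymbol W_0\Delta=o(\sqrt{r_n})$, which is the second part of (7).

Next write $\widetilde Y=\boldsymbol W(c^*-\widetilde c)+y^{\rm t}+\epsilon$, where $y^{\rm t}$ comes from the frequencies $l>n$. By Lemma 1 and (15), its entries have sub-Gaussian norm $O(1/n)$. Hence $n^{-1}\|y^{\rm t}\|^2=O(n^{-2})$ and $n^{-1}\|\boldsymbol W(c^*-\widetilde c)\|^2=O(\sqrt{r_n})$ w.h.p. Since $Fc^*=\vartheta$,

$$\widehat b-\vartheta=(A_0\boldsymbol W-F)(c^*-\widetilde c)+A_0y^{\rm t}+A_0\epsilon.$$

Applying (4) and (17) again proves the first part of (7).

Now condition on the design. Let $A,A'$ have at most $L$ rows and norms $O(n^{-1/2})$, and let $\|x\|=O(\sqrt{r_n})$, all three being fixed given the design. The Hanson–Wright inequality ([20], Theorem 6.2.1) and the Gaussian tail bound give

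$$\langle A\epsilon,A'\epsilon\rangle=\operatorname{tr}(AA'^\top)+o(r_n),\qquad\langle A\epsilon,x\rangle=o(r_n). \tag{18}$$

An error above $\eta r_n$ has probability at most $2e^{-cN}$, with $c=c(\eta)>0$. Thus (18) holds w.h.p. for $O(p)$ choices simultaneously.

With $e:=\widehat b_B-\vartheta_B$, the difference in (8) equals

$$\|e\|^2-\|A_{0,B}\|_F^2+2\langle e,\vartheta_B\rangle-2\sum_ku_k\{\langle e,s_{k,B}\rangle-\operatorname{tr}(A_{0,B}A_{k,B}^\top)\}.$$

The vectors $\vartheta_B$, $A_ky^+$ and $A_k\epsilon$ all have norm $O(\sqrt{r_n})$ w.h.p. Substituting (7) and applying (18) proves (8). ∎

**Proof of Proposition 4)** All stochastic statements below hold w.h.p.

*Coverage.* By (7) and (18), the loss at $l\le L_0$ is $\sum_I\|A_0^-\|_F^2+o(r_n)$. By (8), the loss on the blocks is $\sum_B\widehat{\mathcal L}_B(\widehat u_B)+o(r_n)$. By (3), the loss at $l>L$ is at most $D^2\tau r_n$ for large $n$. The final projection does not increase the loss. Hence $\|\widehat g_j-g_j\|_2^2\le\widehat\rho^{\,2}$.

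*Reduction to nonrandom weights.* The constraint in (5) gives $\sum_I\|A_0^-\|_F^2\le4\kappa\tau r_n$. By (8), for any $u_B$ with $\|u_B\|_1\le R$,

$$\widehat\rho^{\,2}\le\sum_B\|S_Bu_B-\vartheta_B\|^2+\{C\tau+o(1)\}r_n. \tag{19}$$

Let $\theta_B:=(\theta_{I,l,k})_{l\in B,k\le p}$ and $V_B:=(n/|B|)\theta_B^\top\theta_B$. Take $u_B$ from Lemma 2(c) applied to $(M_I,V_B)$. By (3),

$$\sum_B|Q_B|(\pi t_B)^{2\alpha}(V_B)_{kk}\le\{1+o(1)\}d_k^2\quad\text{for all }k. \tag{20}$$

Take $v_B$ from Lemma 2(b), and let $v$ equal $v_B$ on $Q_B$ and zero elsewhere. By (20), $v$ is feasible for the radii $\{1+o(1)\}(1+\tau)^\alpha d$. Convexity of $x\mapsto1/(1+x)$ and (14) give

$$\sum_B|Q_B|\mathcal R^*(M_I,V_B)\le\Psi(v)\le K(M,d)+C\tau+o(1).$$

Minkowski's inequality and (20) also give $\sum_B|Q_B|\{\sum_k(V_B)_{kk}^{1/2}\}^2\le C_\tau$. Therefore

$$\sum_B|Q_B|\mathcal R(u_B;M_I,V_B)\le K(M,d)+C\tau+C_\tau R^{-1}+o(1). \tag{21}$$

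*Ideal scores.* Let $S_B^\circ$ have columns $\theta_BM_Ie_k+A[e_k]_B\epsilon$. Then

$$S_B^\circ u_B-\vartheta_B=\theta_B(M_Iu_B-e_j)+A[u_B]_B\epsilon.$$

The first term has norm $O(\sqrt{r_n})$. By Lemma 3(a) and (11),

$$n\|A[u_B]_B\|_F^2\le|B|\{u_B^\top M_Iu_B+\sqrt\kappa R^2\omega_m+o(1)\}.$$

Thus (18) yields

$$r_n^{-1}\sum_B\|S_B^\circ u_B-\vartheta_B\|^2\le\sum_B|Q_B|\mathcal R(u_B;M_I,V_B)+C_\tau R^2\omega_m+o(1). \tag{22}$$

*Actual scores.* By (7) and Lemma 3(c),

$$(S_B-S_B^\circ)e_k=(A_k-A[e_k])_B(y^++\epsilon)+\int_I\Phi_B\,e_k^\top(M-M_I)g^++o(\sqrt{r_n}).$$

The integral has norm at most $\omega_mh_I$, by Bessel's inequality and (11). The constraint in (6), Lemma 3(c) and (18) then give

$$\max_k\|(S_B-S_B^\circ)e_k\|\le3\omega_mh_I+2\omega_m\sqrt{|B|/n}+o(\sqrt{r_n}).$$

Each cell has $J$ blocks, and $\sum_B|B|\le t_JN$. Hence (15) implies

$$\sum_B\|(S_B-S_B^\circ)u_B\|^2\le\{C_\tau R^2\omega_m^2+o(1)\}r_n, \tag{23}$$

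where $C_\tau$ does not depend on $m$ or $R$. Combine (21)–(23) by the triangle inequality, using $R\ge1$ and $R^2\omega_m\le1$, and substitute in (19). ∎

**Proof of Proposition 5)** Put $a^2:=c_0r_n/8$, $s:=\lfloor D/(4a)\rfloor$ and $x:=sa^2$. Then $x^2/r_n\to c_0D^2/128$.

Form $s$ disjoint groups of $q:=\lfloor(p-1)/s\rfloor$ indices other than $j$. Choose one index uniformly from each group. Let $\zeta$ equal $a$ at the chosen indices and zero elsewhere. Take independent variables $Z$ uniform, $X_{-j}\sim\mathrm N(0,\mathrm{Id})$ and $\xi\sim\mathrm N(0,1-x)$. Set

$$X_j=\zeta^\top X_{-j}+\xi,\qquad g_j\equiv\mp\frac{x}{1-x},\qquad g_{-j}\equiv\pm\frac{\zeta}{1-x}.$$

For large $n$, the design belongs to $\mathcal P$, and $d_k:=|g_k|$ defines an element of $\mathcal D$. Since $d_j\to0$, Proposition 1(a) gives $K(M,d)\to0$.

Direct calculation shows that $(X_j,\sqrt{1-x}\,Y,X_{-j})$ is centered normal with covariance $\mathrm{Id}+G_\zeta$, where

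$$G_\zeta=\begin{pmatrix}0&w\zeta^\top\\ \zeta w^\top&0\end{pmatrix},\qquad w=(1,\pm\sqrt{1-x})^\top.$$

Fix the sign. Under the standard normal law, the product of the one-observation likelihood ratios for $\zeta$ and $\zeta'$ has expectation

$$\det(\mathrm{Id}-G_\zeta G_{\zeta'})^{-1/2}=(1-\|w\|^2\zeta^\top\zeta')^{-1}\le\exp(4\zeta^\top\zeta').$$

For independent draws, $\zeta^\top\zeta'/a^2$ is binomial with parameters $(s,1/q)$. The $\chi^2$ divergence of the $n$-observation mixture from the standard normal law therefore satisfies

$$1+\chi^2\le\exp(se^{4na^2}/q)\le\exp(s\sqrt p/q)\to1,$$

because $s=O(\sqrt n)$ and $p\ge e^{c_0N}$.

Both mixtures thus approach the same law in total variation. Their values of $g_j$ differ by at least $2x$. Any estimator consequently has error at least $x$ with probability at least $1/2-o(1)$, for some sign and some $\zeta$. ∎

**Proof of Theorem 1)** Part (a) follows from Proposition 2, applied in the second assertion to the center of the ball. Part (c) follows from Proposition 5.

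For (b), fix a positive integer $i$. Choose first $\tau$, then $R$, then $m$, so that $R^2\omega_m\le1$ and $C\tau+C_\tau(R^{-1}+R^2\omega_m)\le1/(2i)$. By Proposition 4, the probability statement holds with $\delta_n=1/i$ for all $n\ge n_i$. Take the $n_i$ increasing, and use the $i$th tuning parameters for $n_i\le n<n_{i+1}$.

The loss never exceeds $4D^2$, so the exceptional event contributes at most $4D^2/n=o(r_n)$ to the risk. Enlarging $\delta_n$ gives (9). Taking the supremum over $d$ in (a) and (9) gives the assertion about $K^*$. ∎

## Supplement

### S.1 Technical proofs

We use two concentration inequalities. The first is Bernstein's inequality ([20], Section 2.8). An average of $n$ i.i.d. variables with $\psi_1$ norm at most $b$ deviates from its mean by more than $x\le b$ with probability at most $2\exp(-cnx^2/b^2)$.

The second is Theorem 4 of [1], specialized to Euclidean norms. Let $U_i$ be independent centered random vectors, and put

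$$T:=\Big\|\sum_iU_i\Big\|,\qquad\sigma^2:=\sup_{\|x\|=1}\sum_i\mathrm E(x^\top U_i)^2,\qquad b:=\Big\|\max_i\|U_i\|\Big\|_{\psi_1}.$$

For $\eta\in(0,1)$, there is $C(\eta)$ such that, for all $x\ge0$,

$$\Pr(|T-\mathrm ET|\ge\eta\mathrm ET+x)\le2e^{-x^2/(4\sigma^2)}+6e^{-x/(C(\eta)b)}. \tag{S.1}$$

**Proof of Lemma 1)** Each inclusion in $H_0^\alpha\subset H_{\rm per}^\alpha\subset H^\alpha$ has codimension $\alpha$. The periodic eigenvalues are $(2\pi\lfloor l/2\rfloor)^{2\alpha}$. By the min-max principle, the other two sequences interlace with them up to an index shift of $\alpha$. This proves the first claim.

Let $h$ lie in the span of the first $l$ functions of either basis. Then $\|h^{(\alpha)}\|_2\le Cl^\alpha\|h\|_2$. The Gagliardo–Nirenberg inequality [15] gives

$$\|h\|_\infty\le C\big(\|h\|_2+\|h\|_2^{1-1/(2\alpha)}\|h^{(\alpha)}\|_2^{1/(2\alpha)}\big)\le C\sqrt l\,\|h\|_2.$$

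Maximizing $h(z)^2$ subject to $\|h\|_2=1$ proves the second claim. ∎

**Proof of Lemma 2)** (a) A minimum of affine functions of $V$ is concave. The choice $u=M^{-1}e_j$ gives the bound $\kappa$. The minimizer $u^*$ is characterized by

$$u^*=Vw,\qquad w:=e_j-Mu^*. \tag{S.2}$$

The minimum is therefore $w^\top u^*+u^{*\top}Mu^*=u_j^*$. For $V=vv^\top$, (S.2) is solved by $u^*=v_jv/(1+v^\top Mv)$.

(b) If $Vw=0$, take $v=0$. Otherwise take $v:=Vw/(w^\top Vw)^{1/2}$. The Cauchy–Schwarz inequality gives $v_k^2\le V_{kk}$. Since $vv^\top w=Vw$, the same $u^*$ solves (S.2) for $vv^\top$. The two minima are equal.

(c) Write $\|u\|_M^2:=u^\top Mu$ and $\lambda:=\kappa/(4R)$. Let $u$ minimize $\frac12\|u-u^*\|_M^2+\lambda\|u\|_1$. The optimality conditions give $\|M(u-u^*)\|_{\max}\le\lambda$ and

$$\lambda\|u\|_1=u^\top M(u^*-u)\le\|u\|_M(\|u^*\|_M-\|u\|_M)\le\|u^*\|_M^2/4\le\kappa/4.$$

Thus $\|u\|_1\le R$ and $\|u\|_M\le\|u^*\|_M$. Finally, $\|V^{1/2}M(u-u^*)\|\le\lambda\sum_kV_{kk}^{1/2}$, and the triangle inequality proves the claim. ∎

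**Proof of Lemma 3)** We use $n\ge N^5$ and $\sup_z\|\Phi(z)\|^2=O(N)$. Let $W_i$ be the $i$th row of $\boldsymbol W$, set to zero when $Z_i\notin I$. By Lemma 1, its entries have conditional sub-Gaussian norm $O(1)$ given $Z_i$. Below, $c>0$ may depend on the fixed tolerance $\eta$.

(a) The first claim follows from Bernstein's inequality and a union bound. For a unit vector $x$, the variable $(x^\top\Phi)^2(a^\top X)^2$ has $\psi_1$ norm $O(N)$. Its average deviates by more than $\eta$ with probability at most $2e^{-cn/N^2}$. A union bound over a $1/4$-net of size $9^L=e^{O(N)}$ and over $a$ gives

$$\Big\|nA[a]A[a]^\top-\int_I\Phi\Phi^\top a^\top Ma\Big\|=o(1).$$

By orthonormality, the integral has norm at most $\sup_Ia^\top Ma$.

(b) Put $H:=A[a]\boldsymbol W-\mathrm E(A[a]\boldsymbol W)$. For every vector $v$, Assumption M(2) gives

$$\mathrm E\|Hv\|^2\le n^{-1}\mathrm E\{\|\Phi\|^2(a^\top X)^2(W^\top v)^2\}\le\Lambda r_n\,v^\top(\mathrm E\widehat\Sigma)v \tag{S.3}$$

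with $\Lambda=O(1)$.

Now let $v$ be a sum or difference of two coordinate vectors. Apply (S.1) to $T=\sqrt n\|Hv\|$, where $U_i$ is the centered version of $n^{-1/2}\Phi(Z_i)\{a(Z_i)^\top X_i\}(W_i^\top v)$. Conditioning on $Z_i$ and using orthonormality gives $\sigma^2=O(1)$. Also $b=O(\sqrt{N/n}\log n)$ and $\mathrm ET=O(\sqrt N)$.

Taking $x=\eta\sqrt N$ shows that $|T-\mathrm ET|\le\eta(\mathrm ET+\sqrt N)$ except with probability $8e^{-cN}$. Integrating (S.1) gives $\operatorname{Var}T\le2\eta^2(\mathrm ET)^2+O(1)$ for each fixed $\eta$, so $\operatorname{Var}T=o(N)$. There are $e^{o(N)}$ choices of $(a,v)$. Hence $T^2-\mathrm ET^2=o(N)$ w.h.p. for all of them. By polarization,

$$\|H^\top H-\mathrm E(H^\top H)\|_{\max}=o(r_n).$$

Together with (S.3), this gives $H^\top H\preceq r_n(\Lambda\widehat\Sigma+\Xi)$, where

$$\Xi:=\Lambda(\mathrm E\widehat\Sigma-\widehat\Sigma)+r_n^{-1}\{H^\top H-\mathrm E(H^\top H)\}$$

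satisfies $\|\Xi\|_{\max}=o(1)$. Since $\Lambda\le\log n$ eventually, (b) follows.

(c) By Lemma 1 and (15), $\sup_z\|g^+(z)\|_1=O(N^{1-\alpha})=O(N\sqrt{r_n})$. Thus $(X^\top g^+)^21_I$ has $\psi_1$ norm $O(N^2r_n)$. For $l\le L$, the variable $\phi_{I,l}X_kX^\top g^+$ has $\psi_1$ norm $O(N^{3/2}\sqrt{r_n})$.

Apply Bernstein's inequality with deviations $\eta r_n$ and $\eta\sqrt{r_n/L}$, respectively. Each failure probability is at most $2e^{-cn/N^4}\le2e^{-cN}$. A union bound over the $pL+1$ averages proves (c). ∎
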